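# A Short Proof of a Corrected Convergence Rate for Dynamic Tensor Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic tensor recommender systems forecast ratings or sales by combining latent factors with trend functions of time. The main convergence theorem of Zhang, Bi, Tang and Qu (2020) gives an average squared error of order $1/N$ when $N$ cells are observed about equally often. In this article, we show that this statement is false and give a short proof of a corrected version. The rate is $\min(D,T_{\max})/N$, where $D$ counts the factor parameters and $T_{\max}$ is the largest number of observations in a cell, and it cannot be improved. The proof expands one outer product and projects the noise onto three fixed subspaces. It needs only second moments and a lower bound on the signal, which cannot be dropped in general. For Gaussian errors, a second short argument removes that bound and covers global minimizers. We also prove a recentered version of the accompanying normal limit.

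**Keywords:** Convergence rate, Counterexample, Dynamic recommender systems, Tensor factorization, Weighted least squares

## 1 Introduction

Recommender systems learn from records indexed by users, items and contexts, and these records change over time. Zhang et al. (2020), cited below as ZBTQ, model them by a tensor factorization whose coefficients are functions of time. Their Theorem 1, which we take as their main theorem, treats the trend functions as given. It states that a minimizer $\widehat{\mathcal U}$ on a ball around the true parameter has total squared error $R(\widehat{\mathcal U})$ satisfying
$$R(\widehat{\mathcal U})/N=O_p(N^{-1+2(\tau-\upsilon)}).\tag{1}$$
Here $N$ is the number of observed cells, and $\tau$ and $\upsilon$ are growth exponents for the largest and smallest numbers of observations in a cell.

However, proving (1) meets two obstacles. First, for $\tau=\upsilon$ it says that the total error stays bounded, although the number of fitted parameters grows with $N$. Second, the errors have only two moments, so exponential concentration is unavailable.

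Work on related models includes Bi et al. (2018), who prove consistency for a static multilayer factorization. Bounds for low-rank tensors commonly rely on covering numbers and chaining (e.g., Zhou et al., 2020; Xu and Han, 2025). Zhang and Kileel (2023) cover general polynomial images by means of real algebraic geometry, and Zhou and Zhu (2026, Appendix C) treat least squares for polynomially parametrized means of sparse random tensors. For heavy tails, Auddy and Yuan (2021) study a fully observed rank-one tensor through the spectral norm of the noise. A rate proportional to the number of parameters is thus expected. Our aim is to obtain it without these tools.

This article makes two main contributions. First, we refute (1) with a fully observed, identifiable Gaussian example. The printed theorem therefore has no proof at full strength, and we do not claim one. Second, we prove the sharp replacement by elementary linear algebra, for every pattern of missing cells. The proof uses no entropy bound, no spline theory and no lower eigenvalue bound on the design.

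All references to ZBTQ concern the March 2020 preprint. Its supplementary proofs and the text of the later journal version were not available to us.

Section 2 fixes the notation, and Section 3 reduces the problem to one inequality. Section 4 states the theorems, Section 5 gives the counterexamples, and Section 6 concludes. The Supplementary Material at the end contains the proofs.

## 2 Notation and Background

Fix the order $d$ and the number of factors $r$. A cell is an index $i=(i_1,\ldots,i_d)$ with $1\le i_k\le n_k$. Let $\Omega$ be the set of $N$ observed cells. Cell $i$ is observed at $T_i$ times in $[0,1]$, and $T_{\min}$ and $T_{\max}$ are the extreme values of $T_i$. The model is
$$\mathbf y_i=\mathbf F_i\mathbf u_{0i}+\boldsymbol\varepsilon_i,\qquad i\in\Omega .$$
The row of $\mathbf F_i$ at time $t$ is $(h_1(t),\ldots,h_r(t),g(t))$, where $g(t)=\sum_eg_e(t)I(t\in s_e)$ for a fixed number of time subgroups $s_e$. Given the design, $\boldsymbol\varepsilon_i$ has mean zero and covariance $\boldsymbol\Sigma^0_i$. Distinct cells are uncorrelated, as is implicit in the intra-cluster model of ZBTQ.

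The vectors $\mathbf u_i\in\mathbb R^{r+1}$, over all cells, form an array $\mathcal U$ with $r+1$ slices. The parameter space $\mathbb S$ consists of the arrays whose slices are outer products
$$\mathbf p^1_{\cdot j}\circ\cdots\circ\mathbf p^d_{\cdot j}\quad(j=1,\ldots,r),\qquad \mathbf q^1\circ\cdots\circ\mathbf q^d,$$
where $\mathbf q^k$ is constant on each of $m_k$ given subgroups. The number of factor parameters is
$$D=r\sum_{k=1}^dn_k+\sum_{k=1}^dm_k .$$
The set $\mathbb S$ is closed, since each slice is a scalar multiple of an outer product of unit vectors. For the true array $\mathcal U_0\in\mathbb S$, let $\mathbb S_\delta=\{\mathcal U\in\mathbb S:\|\mathcal U-\mathcal U_0\|_F\le\delta\}$.

Given working covariances $\boldsymbol\Sigma_i$, regarded as part of the design, and a penalty $J\ge0$, the criterion and the error are
$$L(\mathcal U)=\sum_{i\in\Omega}\|\boldsymbol\Sigma_i^{-1/2}(\mathbf y_i-\mathbf F_i\mathbf u_i)\|^2+\lambda J(\mathcal U),\qquad R(\mathcal U)=\sum_{i\in\Omega}\|\mathbf F_i(\mathbf u_i-\mathbf u_{0i})\|^2 .$$
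The letters $c$ and $C$ denote positive constants that do not depend on $N$.

## 3 The Proposed Approach

### 3.1 Reduction to One Inequality

Define the weighted noise $\boldsymbol\eta$ and a linear map $\mathbf G$ on arrays by
$$\boldsymbol\eta=(\boldsymbol\Sigma_i^{-1/2}\boldsymbol\varepsilon_i)_{i\in\Omega},\qquad \mathbf G\mathcal U=(\boldsymbol\Sigma_i^{-1/2}\mathbf F_i\mathbf u_i)_{i\in\Omega}.$$
With $\Delta=\mathcal U-\mathcal U_0$, we have $L(\mathcal U)=\|\boldsymbol\eta-\mathbf G\Delta\|^2+\lambda J(\mathcal U)$. Hence $L(\mathcal U)\le L(\mathcal U_0)$ is equivalent to
$$\|\mathbf G\Delta\|^2\le2\langle\boldsymbol\eta,\mathbf G\Delta\rangle+\lambda\{J(\mathcal U_0)-J(\mathcal U)\}.\tag{2}$$
This is the basic inequality of least squares (van de Geer, 2000).

### 3.2 Projection of the Noise

Let $\mathbb E$ be a subspace of arrays that does not depend on the noise, and let $Z(\mathbb E)$ be the length of the projection of $\boldsymbol\eta$ onto $\mathbf G\mathbb E$. If $\operatorname{cov}(\boldsymbol\eta)\preceq c_2\mathbf I$, then the Cauchy–Schwarz inequality and a trace computation give
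$$|\langle\boldsymbol\eta,\mathbf G\Delta\rangle|\le Z(\mathbb E)\|\mathbf G\Delta\|\quad(\Delta\in\mathbb E),\qquad E\,Z(\mathbb E)^2\le c_2\dim(\mathbf G\mathbb E).\tag{3}$$

Although $\mathbb S_\delta$ is curved, three applications of (3) suffice. We split $\Delta$ into linear, quadratic and higher-order parts. Their images lie in fixed spaces of dimensions at most $D$, $D^2$ and $(r+1)N$, and the last two parts are small enough to offset the larger dimensions. Expanding a rank-one tensor along the true factors is a familiar device; see, for example, Auddy and Yuan (2021, Section 3).

## 4 Theoretical Properties

We use the following conditions. The first five are those of ZBTQ.

- **(C1)** The functions $h_j$ and $g_e$ have $\xi\ge2$ continuous derivatives. The observation times have an absolutely continuous density, bounded above and below by positive constants.
- **(C2)** The spline knot sequences, each with $a_N$ interior knots, are quasi-uniform.
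- **(C3)** The eigenvalues of every $\boldsymbol\Sigma_i^0$ lie in a fixed interval $[\sigma_1^2,\sigma_2^2]$ with $\sigma_1>0$.
- **(C4)** The eigenvalues of every $\boldsymbol\Sigma_i^{-1}\boldsymbol\Sigma_i^0$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$.
- **(C5)** $T_{\max}=o_p(N^\tau)$, $T_{\min}=o_p(N^\upsilon)$ and $\lambda=o_p(1)$, where $0\le\tau/2<\upsilon\le\tau<1$.
- **(C6)** Every slice of $\mathcal U_0$ has squared Frobenius norm at least $cN$.

Condition (C6) is our addition. It holds whenever the mean square entry of each true factor vector is bounded away from zero. Conditions (C3) and (C4) confine the eigenvalues of $\boldsymbol\Sigma_i$ to $[\sigma_1^2/c_2,\sigma_2^2/c_1]$, and (C1) bounds the entries of $\mathbf F_i$. Therefore
$$\operatorname{cov}(\boldsymbol\eta)\preceq c_2\mathbf I,\qquad R(\mathcal U)\le C\|\mathbf G\Delta\|^2,\qquad\|\mathbf G\|_{\rm op}^2\le CT_{\max},\tag{4}$$
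where only the last bound needs (C1).

**Theorem 1.** *Assume (C1) and (C3)–(C6). Let $\delta>0$ be bounded as $N\to\infty$. Suppose that on $\mathbb S_\delta$ the penalty is continuous and $J(\mathcal U_0)-J(\mathcal U)\le K$ for a constant $K$. Then $L$ attains its minimum on $\mathbb S_\delta$, and every minimizer satisfies*
$$R(\widehat{\mathcal U})/N=O_p\{\min(D,T_{\max})/N\}.$$

Any penalty that is twice differentiable at $\mathcal U_0$, as ZBTQ require, meets this hypothesis for some $\delta$. Theorem 1 yields (1) whenever $\min(D,T_{\max})=O(N^{2(\tau-\upsilon)})$. For a fully observed tensor with equal sides, this includes all $\tau-\upsilon\ge1/(2d)$, and the new rate is faster when that inequality is strict.

For Gaussian errors, neither the ball nor (C6) is needed.

**Theorem 2.** *Assume (C3) and (C4), and let the errors be jointly Gaussian given the design. Every $\widehat{\mathcal U}\in\mathbb S$ with $L(\widehat{\mathcal U})\le L(\mathcal U_0)$ satisfies*
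$$R(\widehat{\mathcal U})=O_p\big[D+\lambda\{J(\mathcal U_0)-J(\widehat{\mathcal U})\}_+\big].$$

Theorem 2 covers global minimizers, as well as minimizers on balls around $\mathcal U_0$ of any radius in any norm. For the ridge penalty on the factors, bounded true factor entries give $J(\mathcal U_0)=O(D)$. The average error is then $O_p(D/N)$ whenever $\lambda=O_p(1)$.

Finally, we consider the spline coefficients, which are the subject of Theorem 2 of ZBTQ. This part is independent of the results above. Let $\mathbf B_j$ and $\mathbf A_e$ be normalized B-spline bases, and let $\mathbf W_i$ have rows
$$\mathbf w_i(t)^\top=\big(\{u_{0ij}\mathbf B_j(t)^\top\}_{j\le r},\ \{u_{0i,r+1}I(t\in s_e)\mathbf A_e(t)^\top\}_e\big).$$
Put $\boldsymbol\Psi=\sum_i\mathbf W_i^\top\boldsymbol\Sigma_i^{-1}\mathbf W_i$ and $\boldsymbol\Phi=\sum_i\mathbf W_i^\top\boldsymbol\Sigma_i^{-1}\boldsymbol\Sigma_i^0\boldsymbol\Sigma_i^{-1}\mathbf W_i$. With the factors held at their true values, the estimator is
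$$\widehat{\boldsymbol\gamma}=(\boldsymbol\Psi+\lambda\mathbf I)^{-1}\sum_i\mathbf W_i^\top\boldsymbol\Sigma_i^{-1}\mathbf y_i .$$
Let $\bar{\boldsymbol\gamma}$ be the same expression with $\mathbf F_i\mathbf u_{0i}$ in place of $\mathbf y_i$. Let $\boldsymbol\gamma_0$ collect the coefficients of any splines that approximate the trend functions with uniform error $O(a_N^{-\xi})$. We replace (C5) by exact orders and add a sampling condition.

- **(C5′)** Condition (C5) holds with its first two requirements replaced by nonrandom $T_{\max}\asymp N^\tau$ and $T_{\min}\asymp N^\upsilon$.
- **(C7)** The $\mathbf u_{0i}$ are bounded and $\sum_{i\in\Omega}\mathbf u_{0i}\mathbf u_{0i}^\top\succeq cN\mathbf I$. The set $\Omega$ and the $T_i$ are nonrandom, and the times are independent. Every spline $f$ spanned by $\mathbf A_e$ satisfies $\int_{s_e}f^2\ge c\int_0^1f^2$. Given the design, the $\boldsymbol\varepsilon_i$ are independent, and $E|\mathbf v^\top\boldsymbol\varepsilon_i|^{2+\epsilon}\le C$ for some $\epsilon>0$ and all unit $\mathbf v$.

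The integral condition is automatic for one time subgroup. For several, it asks that they interleave on the scale of the knots.

**Theorem 3.** *Assume (C1)–(C4), (C5′), (C7) and $a_N\log a_N/N\to0$. For a unit vector $\mathbf c$, let $V=\mathbf c^\top\boldsymbol\Psi^{-1}\boldsymbol\Phi\boldsymbol\Psi^{-1}\mathbf c$. Then $V=O_p(a_NN^{-1-\upsilon})$,*
$$V^{-1/2}\mathbf c^\top(\widehat{\boldsymbol\gamma}-\bar{\boldsymbol\gamma})\xrightarrow{L}N(0,1),$$
*and*
$$V^{-1/2}\mathbf c^\top(\bar{\boldsymbol\gamma}-\boldsymbol\gamma_0)=O_p\big(a_N^{-\xi}N^{(1+\tau)/2}+\lambda a_NN^{-(1+\upsilon)/2}\big).\tag{5}$$

The variance bound implies the order $a_NN^{-1+\tau-2\upsilon}$ given by ZBTQ. Their centering at $\boldsymbol\gamma_0$ is valid when the bound in (5) tends to zero. This asks for more than their condition $a_N^{-\xi}N^\tau\to0$, which Section 5 shows to be insufficient.

## 5 Counterexamples

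Consider a fully observed $n\times n\times n$ tensor with $r=1$ and one subgroup in each mode and in time. Thus $N=n^3$ and $D=3n+3$. Let each true $\mathbf q^k$ be the vector of ones, and let each true $\mathbf p^k_{\cdot1}$ be $(1,2,1,2,\ldots)^\top$. Take $h_1(t)=1$ and $g(t)=\sqrt3(2t-1)$. Every cell is observed at $T$ independent uniform times, with independent standard normal errors and $\boldsymbol\Sigma_i=\mathbf I$.

With equally spaced knots, (C1)–(C4) and (C6) hold. The Kruskal ranks of the matrices $(\mathbf p^k_{\cdot1},\mathbf q^k)$ sum to $6=2r+d+1$, so the identifiability condition of ZBTQ holds as well.

**Proposition 1.** *In this example, let $T/\log n\to\infty$ and $\lambda=o_p(1)$. Fix $\delta\in(0,\infty]$, and let $J$ be $K$-Lipschitz on $\mathbb S_\delta$ for a constant $K$. With probability tending to one, every local minimizer of $L$ on $\mathbb S_\delta$ satisfies $R(\widehat{\mathcal U})\ge c\min(D,T)$.*

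Hence the rate in Theorem 1 is attained. For $T=n$, condition (C5) holds with $\tau=\upsilon=1/2$, and (C5′) holds with $\tau=\upsilon=1/3$. Under either reading, (1) asserts an average error of order $N^{-1}$, whereas the true order is $N^{-2/3}$.

The same proof works for balls in the maximum norm and for unrestricted arrays. For minimizers inside the ball it does not use the radius. Shrinking $\delta$ with $N$ can therefore rescue (1) only by forcing the minimizer onto the boundary, and any rate at all could be obtained in that way.

Condition (C6) cannot be deleted from Theorem 1. Section S.3 modifies the example so that (C1)–(C5) hold but $R(\widehat{\mathcal U})$ is not $O_p(D)$.

For the centering in Theorem 3, take $\xi=2$, $\tau=\upsilon=1/10$ and $a_N\asymp N^{1/10}$. The growth conditions of ZBTQ hold, and $V^{1/2}=O_p(N^{-1/2})$ for a coordinate vector $\mathbf c$. Adding $a_N^{-2}\asymp N^{-1/5}$ to that coordinate of $\boldsymbol\gamma_0$ preserves the approximation order but shifts the standardized statistic by a diverging amount. The normal limit thus cannot hold for every admissible $\boldsymbol\gamma_0$.

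## 6 Discussion

The accuracy of the dynamic tensor factorization depends on the number of factor parameters, which is absent from (1). Once that number is included, three projections give the sharp local rate. The qualitative conclusion of ZBTQ survives, since the average error tends to zero when $D=o(N)$. Theorems 1 and 2 treat the trends as known, and Theorem 3 treats the factors as known. We do not address inference when both are estimated.

## Supplementary Material

### S.1 Proof of Theorem 1

A minimizer exists because $L$ is continuous on the compact set $\mathbb S_\delta$. Put $\Delta=\widehat{\mathcal U}-\mathcal U_0$ and $x=\|\mathbf G\Delta\|$. By (4), $R(\widehat{\mathcal U})\le Cx^2\le C\delta^2T_{\max}$. It remains to show that $x^2=O_p(D)$.

*Expansion.* Write one slice of $\mathcal U_0$ as $\rho\,\mathbf a^1\circ\cdots\circ\mathbf a^d$, with unit vectors $\mathbf a^k$ and $\rho>0$. By (C6), $\rho\ge c\sqrt N\ge2\delta$ for large $N$. The corresponding slice of $\widehat{\mathcal U}$ has inner product $s\ge\rho-\delta\ge\rho/2$ with $\mathbf a^1\circ\cdots\circ\mathbf a^d$. After rescaling its factors, we can therefore write it as
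$$s\,(\mathbf a^1+\mathbf b^1)\circ\cdots\circ(\mathbf a^d+\mathbf b^d),\qquad\mathbf b^k\perp\mathbf a^k .$$
In the last slice, each $\mathbf b^k$ is constant on subgroups.

Multiply out and subtract the true slice. The resulting $2^d$ terms are orthogonal and their sum has norm at most $\delta$, so $s\|\mathbf b^k\|\le\delta$ for each $k$. A term containing $l\ge1$ of the $\mathbf b^k$ thus has norm at most $s(\delta/s)^l=O(N^{-(l-1)/2})$.

Over all slices, collect the terms with $l\le1$, $l=2$ and $l\ge3$. This gives
$$\Delta=\Delta_1+\Delta_2+\Delta_3,\qquad\|\Delta_2\|_F\le CN^{-1/2},\qquad\|\Delta_3\|_F\le CN^{-1}.$$
Each term of $\Delta_1$ has one free factor vector, and each term of $\Delta_2$ has two. All other factors are the true $\mathbf a^k$. Hence $\Delta_1\in\mathbb E_1$ and $\Delta_2\in\mathbb E_2$, for subspaces determined by $\mathcal U_0$ with $\dim\mathbb E_1\le D$ and $\dim\mathbb E_2\le D^2$. Let $\mathbb E_3$ be the space of all arrays, so that $\dim(\mathbf G\mathbb E_3)\le(r+1)N$.

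*Projection.* Since $T_{\max}=o_p(N)$, (4) shows that, with probability tending to one,
$$\|\mathbf G\Delta_2\|\le1,\qquad\|\mathbf G\Delta_3\|\le N^{-1/2},\qquad\text{and hence}\qquad\|\mathbf G\Delta_1\|\le x+2 .$$
Write $Z_l=Z(\mathbb E_l)$. By (2) and (3),
$$x^2\le2Z_1(x+2)+2Z_2+2N^{-1/2}Z_3+\lambda K .$$
Using $2Z_1x\le x^2/2+2Z_1^2$, we obtain
$$x^2\le4Z_1^2+8Z_1+4Z_2+4N^{-1/2}Z_3+2\lambda K .$$
By (3) and Markov's inequality, $Z_1=O_p(\sqrt D)$, $Z_2=O_p(D)$ and $Z_3=O_p(\sqrt N)$. The right side is therefore $O_p(D)$. ∎

### S.2 Proof of Theorem 2

The following lemma combines the Hermite isometry (Janson, 1997) with a dimension count for tensor powers, in the spirit of Barvinok (2002).

**Lemma 1.** *Let $\phi$ be a nonzero polynomial map of degree at most $d$ from $\mathbb R^D$ to a Euclidean space, and let $\mathbf z$ be standard normal in that space. Let $w=\sup|\langle\mathbf z,\mathbf v\rangle|$ over the vectors $\mathbf v=\phi(\boldsymbol\theta)/\|\phi(\boldsymbol\theta)\|$ with $\phi(\boldsymbol\theta)\ne0$. Then $Ew^2\le4D\{1+e(d+1)\}$.*

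*Proof.* Define the Hermite polynomials by $e^{st-s^2/2}=\sum_jH_j(t)s^j/j!$. Taking the expectation of a product of two such series gives, for unit vectors,
$$E\,H_D(\langle\mathbf z,\mathbf v\rangle)H_D(\langle\mathbf z,\mathbf v'\rangle)=D!\,\langle\mathbf v,\mathbf v'\rangle^D.\tag{6}$$
The recurrence $H_{j+1}=tH_j-jH_{j-1}$ shows by induction that $H_{j+1}(t)\ge(t/2)H_j(t)>0$ for $t\ge2\sqrt D$ and $j<D$. By parity,
$$H_D(t)^2\ge(t^2/4)^D\qquad\text{whenever }t^2\ge4D.\tag{7}$$

The tensor power $\phi(\boldsymbol\theta)^{\otimes D}$ is a polynomial of degree at most $dD$ in $D$ variables. Its values lie in the span of its coefficients, which has dimension at most $\binom{(d+1)D}{D}\le\{e(d+1)\}^D$. By (6), the polynomials $H_D(\langle\mathbf z,\mathbf v\rangle)/\sqrt{D!}$ have the same inner products as the unit tensors $\mathbf v^{\otimes D}$. Their span therefore obeys the same dimension bound.

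Let $Q(\mathbf z)$ be the sum of the squares of an orthonormal basis of this span, so that $EQ\le\{e(d+1)\}^D$. The Cauchy–Schwarz inequality gives $H_D(\langle\mathbf z,\mathbf v\rangle)^2\le D!\,Q\le D^DQ$ for all $\mathbf z$ and $\mathbf v$. By (7), $w^2\le4D(1+Q^{1/D})$, and Jensen's inequality completes the proof. ∎

To prove the theorem, write $\boldsymbol\eta=\boldsymbol\Gamma^{1/2}\mathbf z$ with $\boldsymbol\Gamma=\operatorname{cov}(\boldsymbol\eta)\preceq c_2\mathbf I$. Apply the lemma to $\phi(\boldsymbol\theta)=\boldsymbol\Gamma^{1/2}\mathbf G\{\mathcal U(\boldsymbol\theta)-\mathcal U_0\}$, where $\boldsymbol\theta$ lists the $D$ factor parameters. Then $\langle\boldsymbol\eta,\mathbf G\Delta\rangle\le\sqrt{c_2}\,w\|\mathbf G\Delta\|$ throughout $\mathbb S$. By (2),
$$\|\mathbf G\Delta\|^2\le4c_2w^2+2\lambda\{J(\mathcal U_0)-J(\widehat{\mathcal U})\},$$
and the result follows from (4) and Markov's inequality. ∎

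### S.3 Proof of Proposition 1 and the Role of (C6)

Let $\bar\varepsilon_i$ be the mean error in cell $i$. The functions $h_1$ and $g$ are bounded and orthonormal on $[0,1]$. By Hoeffding's inequality, the normal tail bound and a union bound, with probability tending to one,
$$\mathbf F_i^\top\mathbf F_i\succeq(T/2)\mathbf I\ \text{ and }\ |\bar\varepsilon_i|\le1\ \text{ for all }i,\qquad5\lambda K/\sqrt T\le1/2 .$$
We work on this event, with $T\ge2$. If $\|\widehat{\mathcal U}-\mathcal U_0\|_F=\delta$, then $R(\widehat{\mathcal U})\ge\delta^2T/2$. Suppose instead that $\widehat{\mathcal U}$ lies inside the ball.

Fix a user $l$, and let all sums run over the $n^2$ cells with $i_1=l$. Let $R_l$ be their contribution to $R(\widehat{\mathcal U})$, and let $b_i$ be the mean entry of $\mathbf F_i(\widehat{\mathbf u}_i-\mathbf u_{0i})$. Then
$$\sum b_i^2\le R_l/T,\qquad\sum(\hat u_{i1}-u_{0i1})^2\le2R_l/T .$$
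Assume $R_l\le1$. Since $1\le u_{0i1}\le8$, we have $|\hat u_{i1}|\le9$.

Multiplying the fitted factor of user $l$ by $1+s$ stays in $\mathbb S_\delta$ for small $|s|$. The squared loss has derivative $-2T\sum\hat u_{i1}(\bar\varepsilon_i-b_i)$ at $s=0$, and the penalty term changes by at most $9\lambda Kn|s|$. Local minimality therefore gives $|\sum\hat u_{i1}(\bar\varepsilon_i-b_i)|\le5\lambda Kn/T$. By the Cauchy–Schwarz inequality,
$$\Big|\sum u_{0i1}\bar\varepsilon_i\Big|\le\Big|\sum\hat u_{i1}b_i\Big|+\Big|\sum(\hat u_{i1}-u_{0i1})\bar\varepsilon_i\Big|+\frac{5\lambda Kn}{T}\le\frac n{\sqrt T}\Big(11\sqrt{R_l}+\frac12\Big).$$

The variables $z_l=\sqrt T\sum u_{0i1}\bar\varepsilon_i/(\sum u_{0i1}^2)^{1/2}$ are independent standard normal, and the left side above is at least $n|z_l|/\sqrt T$. Thus $|z_l|\ge1$ implies $R_l\ge1/484$, a conclusion that also holds when $R_l>1$. Since $P(|z_l|\ge1)>0.3$, at least $n/4$ users have $|z_l|\ge1$ with probability tending to one. Hence $R(\widehat{\mathcal U})\ge cn$. ∎

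To see the role of (C6), take $T=n^2$, $J=0$ and a fixed finite $\delta$, and rescale the true array so that $\|\mathcal U_0\|_F=1/N$. Add $\zeta_i/\sqrt T$ to every error in cell $i$. Here the $\zeta_i$ are independent of each other and of everything else, equal $\pm n^{5/4}$ with probability $n^{-5/2}/2$ each, and vanish otherwise. The error covariances have eigenvalues in $[1,2]$, so (C1)–(C5) hold with $\tau=\upsilon=3/4$.

With probability tending to one, some $\zeta_i\ne0$. Take the first such cell, and let $\mathcal U\in\mathbb S_\delta$ have the single nonzero entry $u_{i1}=(\delta/2)\operatorname{sign}\zeta_i$. Expanding the squares gives $L(\mathcal U_0)-L(\mathcal U)=\delta n^{9/4}+O_p(n^2)$. By (3), a minimizer on $\mathbb S_\delta$ satisfies
$$L(\mathcal U_0)-L(\mathcal U)\le L(\mathcal U_0)-L(\widehat{\mathcal U})\le2Z_3R(\widehat{\mathcal U})^{1/2},\qquad Z_3=O_p(n^{3/2}).$$
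Thus $n^{3/2}/R(\widehat{\mathcal U})=O_p(1)$, whereas $D=3n+3$.

### S.4 Proof of Theorem 3

We follow the usual route for spline estimators, which shows that no cell dominates the variance (Huang, 2003; Huang et al., 2004). Two published facts are used.

1. A normalized B-spline basis $\mathbf B$ of fixed degree on quasi-uniform knots satisfies $\|\mathbf B(t)\|\le1$ and $\int_0^1(\boldsymbol\alpha^\top\mathbf B)^2\asymp\|\boldsymbol\alpha\|^2/a_N$ (DeVore and Lorentz, 1993, Chapter 5).
2. Let $\mathbf Y$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$, with $\mu_1\mathbf I\preceq E\mathbf Y\preceq\mu_2\mathbf I$. Then $P\{\lambda_{\min}(\mathbf Y)\le\mu_1/2\}\le pe^{-\mu_1/(8b)}$, and $P\{\lambda_{\max}(\mathbf Y)\ge y\}\le p2^{-y/b}$ for $y\ge2e\mu_2$ (Tropp, 2012, Theorem 1.1).

By the first fact, (C1) and (C7), the rows $\mathbf w_i(t)$ are bounded and
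$$E\,\mathbf w_i\mathbf w_i^\top\preceq(C/a_N)\mathbf I,\qquad\sum_iE\,\mathbf w_i\mathbf w_i^\top\succeq(cN/a_N)\mathbf I .$$
Apply the second fact, with $p=O(a_N)$, to $\sum_i\mathbf W_i^\top\mathbf W_i$ and to each of its $N$ summands. With probability tending to one,
$$\mu:=\lambda_{\min}(\boldsymbol\Psi)\ge\frac{cNT_{\min}}{a_N}\to\infty,\qquad\ell:=\frac{\max_i\|\mathbf W_i\|_{\rm op}^2}{\mu}\le C\,\frac{T_{\max}+a_N\log N}{NT_{\min}}\to0 .$$
Condition on such a design. By (C4), $c_1\boldsymbol\Psi\preceq\boldsymbol\Phi\preceq c_2\boldsymbol\Psi$. Hence $V\asymp\mathbf c^\top\boldsymbol\Psi^{-1}\mathbf c\le1/\mu$, which proves the variance bound.

Let $\mathbf s=\sum_i\mathbf W_i^\top\boldsymbol\Sigma_i^{-1}\boldsymbol\varepsilon_i$ and $\mathbf v_i=\boldsymbol\Sigma_i^{-1}\mathbf W_i\boldsymbol\Psi^{-1}\mathbf c$. The sum $\mathbf c^\top\boldsymbol\Psi^{-1}\mathbf s=\sum_i\mathbf v_i^\top\boldsymbol\varepsilon_i$ has variance $V$. Since $\max_i\|\mathbf v_i\|^2\le C\ell V$ and $\sum_i\|\mathbf v_i\|^2\le CV$, its Lyapunov ratio is $O(\ell^{\epsilon/2})$, and it is asymptotically normal.

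Now $\widehat{\boldsymbol\gamma}-\bar{\boldsymbol\gamma}=(\boldsymbol\Psi+\lambda\mathbf I)^{-1}\mathbf s$. For $\lambda\le1$, the ridge term changes the sum by at most $\int_0^1|\mathbf c^\top(\boldsymbol\Psi+y\mathbf I)^{-2}\mathbf s|\,dy$, whose expectation is $O(V^{1/2}/\mu)$. This proves the normal limit.

Finally, the entries of $\mathbf r_i=\mathbf F_i\mathbf u_{0i}-\mathbf W_i\boldsymbol\gamma_0$ are $O(a_N^{-\xi})$, and the first fact gives $\|\boldsymbol\gamma_0\|^2=O(a_N)$. Since
$$\bar{\boldsymbol\gamma}-\boldsymbol\gamma_0=(\boldsymbol\Psi+\lambda\mathbf I)^{-1}\Big(\sum_i\mathbf W_i^\top\boldsymbol\Sigma_i^{-1}\mathbf r_i-\lambda\boldsymbol\gamma_0\Big),$$
the Cauchy–Schwarz inequality yields
$$|\mathbf c^\top(\bar{\boldsymbol\gamma}-\boldsymbol\gamma_0)|\le CV^{1/2}\big\{a_N^{-\xi}(NT_{\max})^{1/2}+\lambda(a_N/\mu)^{1/2}\big\},$$
which is (5). ∎
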